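# APPROACHING THE INFIMUM OF A QUADRATIC FUNCTIONAL OVER A CONE AND ITS DUAL

Claude

*Autonomous unpublished manuscript*

Over a non-polyhedral closed convex cone in $\mathbb R^n$, a convex quadratic functional may approach its finite infimum only at infinity. For $k,l\geqslant1$ with $k+l\geqslant n-2$, we give sharp limits on how fast this can happen simultaneously for all such functionals of rank at most $k$ on the cone and of rank at most $l$ on its dual. For $k+l\leqslant n-3$ we show that there is no limit. The results are applied to feasible complementarity problems with self-adjoint positive semidefinite operators.

## 1. Introduction

Throughout, $H$ is a real Hilbert space of finite dimension $n\geqslant3$, $K$ is a closed convex cone in $H$, and $K^*=\{y:\langle x,y\rangle\geqslant0\ \forall x\in K\}$. A *functional on* $K$ will mean a function $f(x)=\langle Tx+q,x\rangle$, with $T=T^*$, that is bounded below on $K$. Its *rank* is the rank of $T$. It is *copositive plus* if $x\in K$ and $\langle Tx,x\rangle=0$ imply $Tx=0$; every convex functional is so. With $K_R=\{x\in K:\|x\|\leqslant R\}$, the *gap* of $f$ is
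$$g_f(R)=\min_{K_R}f-\inf_Kf .$$
Thus $f$ attains its minimum exactly when its gap is eventually zero.

By the Frank-Wolfe Theorem [2], this is always so when $K$ is polyhedral. Gowda [3] treated copositive plus functionals on general cones under the condition that $(T+q\otimes q)K$ be closed, and showed by an example on a circular cone that this condition cannot be omitted. In fact every non-polyhedral cone carries a convex functional with no minimum [9, Theorem 1 and Corollary 6]. The reason is Mirkil's theorem [10]: *a closed convex cone is polyhedral if all its two-dimensional linear images are closed.* (See [4] for the analogue for complementarity problems, [8, 11] for closedness criteria, and [7] for a recent extension of the Frank-Wolfe Theorem.) These results are qualitative. The related quantitative results known to us, such as the error bounds of [12], concern particular cones.

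We ask how nearly the conclusion of [3] can hold without the closedness condition. In Gowda's example the gap has order $1/R$. We show that this order cannot be improved on any non-polyhedral self-dual cone. More generally, small gaps on a non-polyhedral cone force large gaps on its dual (Theorem 1), and Theorem 2 determines exactly how this depends on the ranks. For instance, for convex functionals of rank at most one on non-polyhedral self-dual cones:

- if $n=3$, the gaps can all be $O(1/R)$, but they cannot all be $o(1/R)$;
- if $n=4$, they can all be $O(1/(R\log R))$, but they cannot all be integrable;
- if $n\geqslant5$, they can all decay as fast as any prescribed positive non-increasing function.

Theorem 3 carries these results over to complementarity problems.

## 2. Bounding the gap from below

A closed convex cone is *proper* if it is pointed and has interior points. We use three standard facts without comment. A linear image $AK$ contains the relative interior of its closure. It is closed if $K\cap\operatorname{Ker}A=\{0\}$. For a subspace $E$, $(K\cap E)^*=\operatorname{cl}(K^*+E^\perp)$. The letter $C$ denotes positive constants, which may depend on the cone and the functionals but not on a radius or an index.

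**Theorem 1.** *Suppose that $K$ is not polyhedral, and let $k,l\geqslant1$.*

(a) *Let $k+l\geqslant n-1$. Then there are $c>0$, a finite sum $G$ of gaps of convex functionals of rank at most $k$ on $K$, and a finite sum $G_*$ of gaps of convex functionals of rank at most $l$ on $K^*$, such that*
$$S\,G(R)+R\,G_*(S)\geqslant c\qquad(R,S\geqslant1).\tag{2.1}$$

(b) *Let $k+l\geqslant n-2$ and $\sigma>0$. Then either $\int_1^\infty R^{\sigma-1}g_f(R)\,dR=\infty$ for some convex functional $f$ of rank at most $k$ on $K$, or $\int_1^\infty R^{1/\sigma-1}g_f(R)\,dR=\infty$ for some convex functional $f$ of rank at most $l$ on $K^*$.*

Let $\mathcal D_r(K)$ be the set of functions
$$\delta(R)=\operatorname{dist}(v,AK_R),$$
where $A$ is a linear map of rank at most $r$ into a Euclidean space and $v\in\operatorname{cl}AK$. Like the gaps, these functions are non-increasing and tend to zero. We write $\varphi\preceq\chi$ if, for some $C$, we have $\varphi(CR)\leqslant C\chi(R)$ for all large $R$. This relation is transitive.

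The functional $\|Ax-v\|^2-\|v\|^2$ has gap $\delta^2$. The first lemma avoids this loss of a square, and also saves one in the rank.

**Lemma 1.** *If $\delta\in\mathcal D_{k+1}(K)$, then $\delta\preceq G$ for some finite sum $G$ of gaps of convex functionals of rank at most $k$ on $K$.*

**Proof of Lemma 1:** Let $\delta$ be given by $A$ and $v$. After composing with a projection, we may take the target of $A$ to be $Y=\operatorname{span}AK$. We use induction on $\dim Y$. If $v\in AK$, as happens when $Y=\{0\}$, then $\delta$ is eventually zero. So let $v\notin AK$. Then $v$ is a non-zero boundary point of $P=\operatorname{cl}AK$.

Put $Q=\operatorname{cl}(P+\mathbb Rv)$ and $L=Q\cap(-Q)$, and let $\pi$ be the orthogonal projection onto $L$. Then $v\in L$. A hyperplane supporting $P$ at $v$ contains $L$, so $\dim L\leqslant k$. Since $Q\cap L^\perp$ is closed and pointed, there is an $s\in L^\perp$ with $\langle s,p\rangle\geqslant\|p-\pi p\|$ for all $p\in Q$. For $u\in L\cap P$, let
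$$f_u(x)=\|\pi Ax-u\|^2+\langle s,Ax\rangle-\|u\|^2 .$$
This is a convex functional of rank at most $k$ with infimum $-\|u\|^2$ over $K$. A minimiser $x_u$ over $K_R$ therefore satisfies
$$\|\pi Ax_u-u\|^2+\|Ax_u-\pi Ax_u\|\leqslant g_{f_u}(R).\tag{2.2}$$
Let $u_1,u_2,\dots$ list an orthonormal basis of $L$ together with its negatives.

*Case 1:* $-v\in P$. Then $L\subseteq Q=P$. By (2.2), $\pi Ax_{u_i}\to u_i$ as $R\to\infty$. So for large $R$ the convex hull of these points contains a fixed neighbourhood of $0$ in $L$. Hence $v=\sum\lambda_i\pi Ax_{u_i}$ with $0\leqslant\lambda_i\leqslant C$. The point $x=\sum\lambda_ix_{u_i}$ lies in $K_{CR}$, and (2.2) gives $\|Ax-v\|\leqslant C\sum g_{f_{u_i}}(R)$.

*Case 2:* $-v\notin P$. Choose $b\in P^*$ with $\langle b,v\rangle=1$. Let $\Pi$ be the orthogonal projection of $Y$ onto $v^\perp$. Since $u_i\in Q$, we have $\Pi u_i\in\operatorname{cl}\Pi AK$. The induction hypothesis, applied to $\Pi A$, gives a sum $G$ of the required kind and, for large $R$, points $x_i\in K_{CR}$ and reals $\rho_i$ with
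$$Ax_i=u_i+\rho_iv+O(G(R)).$$
Pairing with $b$ shows that $\rho_i\geqslant-C$. Include $g_{f_v}$ among the terms of $G$. By (2.2), $v-\pi Ax_v=\sum\lambda_iu_i$ with $\lambda_i\geqslant0$ and $\lambda_i\to0$ as $R\to\infty$. Then $x=x_v+\sum\lambda_ix_i$ lies in $K_{CR}$, and
$$Ax=\mu v+O(G(R)),\qquad \mu=1+\sum\lambda_i\rho_i .$$
For large $R$ we have $\mu\geqslant\frac12$, and the point $x/\mu$ shows that $\delta\preceq G$. ∎

The next lemma lowers the dimension by sections and projections, a method that goes back to Klee [6].

**Lemma 2.** *Let $K$ be non-polyhedral, $k,l\geqslant1$, $p\geqslant3$ and $n\leqslant p+k+l-2$. Then there is a non-polyhedral proper cone $K_0$, in a space of dimension at most $p$, with the following property. Each member of $\mathcal D_2(K_0)$ is $\preceq$ a member of $\mathcal D_{k+1}(K)$, and each member of $\mathcal D_2(K_0^*)$ is $\preceq$ a member of $\mathcal D_{l+1}(K^*)$.*

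**Proof of Lemma 2:** If $\Pi$ is an orthogonal projection and $J$ is a closed convex cone, then replacing $A$ by $A\Pi$ shows that
$$\text{each member of }\mathcal D_r(\operatorname{cl}\Pi J)\text{ is at most some member of }\mathcal D_r(J).\tag{2.3}$$
First let $\Pi$ project onto $H_0=\operatorname{span}K\cap(K\cap-K)^\perp$. Then $\Pi K=K\cap H_0$ is non-polyhedral and proper in $H_0$, and its dual in $H_0$ is $\operatorname{cl}\Pi K^*$. By (2.3) we may therefore assume that $K$ is proper.

We use induction on $n$. If $n\leqslant p$, take $K_0=K$. Otherwise $n\geqslant4$ and $k+l\geqslant3$, and by symmetry we may assume that $k\geqslant2$. Mirkil's theorem gives a map $B$ of rank two with $BK^*$ not closed. The unit sphere of $\operatorname{Ker}B$ is connected. It meets $K^*$ and $-K^*$ in disjoint closed sets which are negatives of each other, so it contains a vector $u\notin K^*\cup(-K^*)$.

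Since $\langle u,\cdot\rangle$ takes both signs on $K$, the hyperplane $E=u^\perp$ contains an interior point $e$ of $K$. Scale $e$ so that the unit ball about $e$ lies in $K$. Now let $\Pi$ project onto $E$. The cone $K'=K\cap E$ is proper in $E$, and its dual in $E$ is the closed cone $\Pi K^*$. Neither is polyhedral, because $B\Pi K^*=BK^*$ is not closed.

Let $\delta\in\mathcal D_k(K')$ be given by $A$ and $v$, and put $\tilde Ax=(A\Pi x,\langle u,x\rangle)$. Then $(v,0)\in\operatorname{cl}\tilde AK$. For $x\in K$, the point
$$x'=\Pi x+|\langle u,x\rangle|\,e=x+\big(|\langle u,x\rangle|\,e-\langle u,x\rangle u\big)$$
lies in $K'$. Moreover $\|x'\|\leqslant C\|x\|$ and $\|Ax'-v\|\leqslant C\|\tilde Ax-(v,0)\|$. So $\delta$ is $\preceq$ a member of $\mathcal D_{k+1}(K)$. We finish by applying the induction hypothesis to $K'$, $k-1$ and $l$, and applying (2.3) to $K^*$. ∎

**Proof of Theorem 1:** For $s\in K^*$ and $a\in H$, put $A_{s,a}x=(\langle s,x\rangle,\langle a,x\rangle)$. By separation in the plane,
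$$(0,1)\in\operatorname{cl}A_{s,a}K\iff a\notin\mathbb Rs-K^* .\tag{2.4}$$
Call $(s,a)$ *singular* for $K$ if $(0,1)$ lies in $\operatorname{cl}A_{s,a}K$ but not in $A_{s,a}K$. Equivalently,
$$s\in K^*,\qquad a\notin\mathbb Rs-K^*,\qquad\langle a,\cdot\rangle\leqslant0\text{ on }K\cap s^\perp .$$
In that case $s$ and $a$ are independent and $K\cap s^\perp\cap a^\perp\neq\{0\}$. Every non-polyhedral cone has a singular pair. To see this, take a non-closed planar image. Choose coordinates in which a missing boundary point is $(0,1)$ and the first coordinate is non-negative on the image.

(a) First let $n=3$, and let $(s,a)$ be singular. Let $B$ be the orthogonal projection onto $s^\perp$. Since $-a\in(K\cap s^\perp)^*=\operatorname{cl}(K^*+\mathbb Rs)$, we have $-Ba\in\operatorname{cl}BK^*$. Define $\delta\in\mathcal D_2(K)$ by $A_{s,a}$ and $(0,1)$, and $\delta_*\in\mathcal D_2(K^*)$ by $B$ and $-Ba$.

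For $R,S\geqslant1$, let $x\in K_R$ and $y\in(K^*)_S$ realise these distances. Then $y=-a+\tau s+e$ with $|\tau|\leqslant CS$ and $\|e\|=\delta_*(S)$. Therefore
$$0\leqslant\langle x,y\rangle\leqslant-1+\delta(R)+CS\,\delta(R)+R\,\delta_*(S),$$
and so, for some $c>0$,
$$S\,\delta(R)+R\,\delta_*(S)\geqslant c\qquad(R,S\geqslant1).\tag{2.5}$$

For general $n$, apply this to the cone $K_0$ of Lemma 2 with $p=3$. By Lemmas 1 and 2, $\delta\preceq G$ and $\delta_*\preceq G_*$ for sums of the required kind. This gives (2.1) for large $R$ and $S$. By monotonicity it holds for all $R,S\geqslant1$ with a smaller $c$.

(b) Suppose that all the integrals are finite, and put $R_j=2^j$ and $S_j=2^{\sigma j}$. Replace $K$ by the cone $K_0$ of Lemma 2 with $p=4$. By Lemmas 1 and 2 and monotonicity,
$$\sum_jS_j\,\delta(R_j)<\infty\quad(\delta\in\mathcal D_2(K)),\qquad\sum_jR_j\,\delta_*(S_j)<\infty\quad(\delta_*\in\mathcal D_2(K^*)).$$
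By (2.5) the dimension is not three, so $K$ is a proper cone in a space of dimension four. Using (2.4) and rescaling nearest points, we obtain the following statements, in which $j$ runs over all large integers.

(P) If $s\in K^*$ and $a\notin\mathbb Rs-K^*$, there are $x_j\in K$ with $\|x_j\|=O(R_j)$, $\langle a,x_j\rangle=1$ and $\sum S_j\langle s,x_j\rangle<\infty$.

(D) If $d\in K$ and $v\notin\mathbb Rd-K$, there are $y_j\in K^*$ with $\|y_j\|=O(S_j)$, $\langle v,y_j\rangle=1$ and $\sum R_j\langle d,y_j\rangle<\infty$.

These statements are symmetric, so Steps 1 and 2 also apply to $K^*$. In Steps 1–3, $(s,a)$ is any singular pair for $K$, the $x_j$ are given by (P), and $M$ is the plane $s^\perp\cap a^\perp$.

*Step 1: $K\cap M$ is a ray.* Otherwise it has an interior point $d$ relative to $M$. The $M$-component of any $y\in K^*$ then has norm at most $C\langle d,y\rangle$.

Choose $v\in\operatorname{span}\{s,a\}$ with $\langle s,v\rangle=0$ and $\langle a,v\rangle=-1$. Then $v\notin\mathbb Rd-K$, since $\langle a,\cdot\rangle\leqslant0$ on $K\cap s^\perp$. The vectors given by (D) have the form $y_j=\tau_js-a+e_j$, where $\tau_j=O(S_j)$, $e_j\in M$ and $R_j\|e_j\|\to0$. Hence $0\leqslant\langle x_j,y_j\rangle\to-1$, which is absurd.

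*Step 2: $F=K\cap s^\perp$ is a ray.* Write $K\cap M=\mathbb R_+d$, and suppose that $F\neq\mathbb R_+d$. Then there is a $p\in F$ with $\langle a,p\rangle=-1$. Let $v$ be a unit vector in $M\cap d^\perp$. Since $\pm v\notin\mathbb Rd-K$, (D) gives sequences $y_j^\pm$ with $\langle v,y_j^\pm\rangle=\pm1$. As $\langle a,x_j+p\rangle=0$, we can write
$$x_j+p=z_jd+t_jv+e_j,\qquad z_j=O(R_j),\quad\|e_j\|\leqslant C\langle s,x_j\rangle .$$
Pairing with $y_j^\pm$ gives $\pm t_j\geqslant-o(1)$, so $t_j\to0$. Thus $x_j\to-p$ modulo $\mathbb Rd$. This holds for every such $p$, and so $F\subseteq\operatorname{span}\{d,p\}$.

We have also shown that $-p\in\operatorname{cl}(K+\mathbb Rd)$. But $-p\notin K+\mathbb Rd$, because $\langle a,\cdot\rangle\leqslant0$ on $F$. Hence $(d,p)$ is singular for $K^*$, and Step 1 gives $K^*\cap d^\perp\cap p^\perp=\mathbb R_+s$.

Take $b\in d^\perp\cap p^\perp$ outside $\mathbb Rs$. Then $b\notin\mathbb Rs-K^*$, and $\langle b,\cdot\rangle=0$ on $F$. So $(s,b)$ is singular for $K$, although $K\cap s^\perp\cap b^\perp=F$ is not a ray. This contradicts Step 1.

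*Step 3: if $K\cap s^\perp=\mathbb R_+d$, then $K^*\cap d^\perp=\mathbb R_+s$.* The orthogonal projections of the $x_j$ onto $d^\perp$ have norm at least $1/\|a\|$. Their normalisations thus have a cluster point $w\in\operatorname{cl}(K+\mathbb Rd)$, which is a unit vector orthogonal to $d$ and $s$. Since $K\cap s^\perp=\mathbb R_+d$, we have $w\notin K+\mathbb Rd$. So $(d,-w)$ is singular for $K^*$, and Step 2 applies.

*Step 4: the contradiction.* Normalise $d$ and $s$, and let $W$ be the plane $d^\perp\cap s^\perp$. By Steps 2 and 3, (P) applies to every unit vector $a\in W$, and (D) to every unit vector $v\in W$. Fix the corresponding sequences, and let $u_j(a)$ and $\eta_j(v)$ be their components in $W$. Expanding $\langle x_i,y_j\rangle\geqslant0$ along $\mathbb Rd\oplus W\oplus\mathbb Rs$ gives
$$\langle u_i(a),\eta_j(v)\rangle\geqslant-\theta_j\quad(i=j,j+1),\qquad\sum\theta_j<\infty,\tag{2.6}$$
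where the numbers $\theta_j\geqslant0$ depend on $a$ and $v$.

Let $a,v$ be an orthonormal basis of $W$. Choose $\theta_j$ to serve for all four pairs $(\pm a,\pm v)$, and write
$$u_j(\pm a)=\pm(a+\alpha_j^\pm v),\qquad\eta_j(\pm v)=\pm(v+\beta_j^\pm a).$$
For $i=j,j+1$, the four inner products in (2.6) are
$$\alpha_i^++\beta_j^+,\qquad-\alpha_i^+-\beta_j^-,\qquad-\alpha_i^--\beta_j^+,\qquad\alpha_i^-+\beta_j^- .$$
They have sum zero, so each has modulus at most $3\theta_j$. In particular $|\alpha_{j+1}^+-\alpha_j^+|\leqslant6\theta_j$. Hence $\alpha_j^+$ converges, and so does $\beta_j^+$.

Every unit vector of $W$ belongs to an orthonormal basis. Thus $u(a)=\lim u_j(a)$ and $\eta(v)=\lim\eta_j(v)$ exist for all unit vectors $a,v\in W$, and
$$\langle a,u(a)\rangle=1,\qquad\langle v,\eta(v)\rangle=1,\qquad\langle u(a),\eta(v)\rangle\geqslant0 .$$
These relations are incompatible when $v=-u(a)/\|u(a)\|$. ∎

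Taking $k=l=\lfloor n/2\rfloor$ and $R=S$ in (2.1), we obtain the following.

**Corollary.** *Every non-polyhedral self-dual cone in $H$ carries a convex functional $f$ of rank at most $n/2$ with $\limsup_{R\to\infty}R\,g_f(R)>0$.*

**Remark.** For $n=3$, inequality (2.5) expresses the familiar fact that a flat convex arc has a sharply curved polar. The example below shows that the order $1/R$ in the Corollary is best possible.

## 3. Constructing cones with small gaps

**Theorem 2.** *Let $k,l\geqslant1$ and $\sigma>0$, and let $\psi$ be a positive non-increasing function on $[1,\infty)$. Consider the conditions*

(i) *every convex functional of rank at most $k$ on $K$ has gap $O(R^{-\sigma}\psi(R))$;*

(ii) *every convex functional of rank at most $l$ on $K^*$ has gap $O(R^{-1/\sigma}\psi(R))$.*

*Some non-polyhedral closed convex cone $K$ in $H$ satisfies* (i) *and* (ii) *if and only if one of the following holds:*

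(a) $k+l\geqslant n-1$ *and* $\inf\psi>0$;

(b) $k+l=n-2$ *and* $\int_1^\infty\psi(R)\,dR/R=\infty$;

(c) $k+l\leqslant n-3$.

*In each case $K$ can be chosen proper, and such that* (i) *and* (ii) *hold for all copositive plus functionals of those ranks. If $k=l$ and $\sigma=1$, it can also be chosen self-dual.*

In the next lemma and in the rest of the paper, $A_f$ is the orthogonal projection onto $\operatorname{Ran}T+\mathbb Rq$. Thus $f=f\circ A_f$, and $f$ has the same infimum over $K$ and over $\operatorname{cl}A_fK$.

**Lemma 3.** *Let $f$ be a copositive plus functional on $K$, and let $P=\operatorname{cl}A_fK$. Then $f$ attains its minimum over $P$ if $f$ is convex, or if $A_fK$ is closed, or if $P$ is polyhedral.*

**Proof of Lemma 3:** The last case is the Frank-Wolfe Theorem. In the other two, $f$ is copositive plus on $P$, and we argue as in [3]. Since $f$ is bounded below, $\langle Tx,x\rangle\geqslant0$ on $P$. An unbounded minimising sequence in $P$ would have a limiting unit direction $d\in P$ with $\langle Td,d\rangle=0$ and $\langle q,d\rangle\leqslant0$. Then $Td=0$, and boundedness along $\mathbb R_+d$ gives $\langle q,d\rangle=0$. This is impossible, since $d\in\operatorname{Ran}A_f$. So minimising sequences are bounded, and the minimum is attained. ∎

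Identify $H$ with $\mathbb R^n$, with standard basis $e_1,\dots,e_n$, and put
$$e=\frac{e_1+\dots+e_{n-1}}{\sqrt{n-1}},\qquad d=\frac{e+e_n}{\sqrt2},\qquad s=\frac{e-e_n}{\sqrt2},\qquad W=d^\perp\cap s^\perp .$$
Call a sequence of non-empty finite sets $U_j\subset W$ *$k$-wide* if it has the following property. For every subspace $N\subseteq W$ of dimension at most $k$, the orthogonal projections of $\operatorname{conv}U_j$ onto $N$ contain a fixed neighbourhood of $0$ in $N$ for all large $j$.

**Lemma 4.** *Let $(U_j)$ be $k$-wide and $(V_j)$ be $l$-wide, where $k\geqslant1$ and $l\geqslant0$. Let $R_j,S_j\to\infty$ and $\xi_j,\zeta_j\to0$ be positive sequences. Suppose that*
$$\max_{u\in U_j}\|u\|=o(R_j),\qquad\max_{\eta\in V_j}\|\eta\|=o(S_j),\tag{3.1}$$
$$|\langle u,\eta\rangle|\leqslant R_i\zeta_j+\xi_iS_j\qquad(u\in U_i,\ \eta\in V_j,\ \text{all }i,j).\tag{3.2}$$
*Then there is a non-polyhedral proper cone $K$ with the following properties. Each copositive plus functional of rank at most $k$ on $K$ satisfies $g_f(CR_j)\leqslant C\xi_j$ for some $C$ and all large $j$. Each one of rank at most $l$ on $K^*$ likewise satisfies $g_f(CS_j)\leqslant C\zeta_j$.*

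*If $R_j=S_j$ and $\xi_j=\zeta_j$, there is also a non-polyhedral self-dual cone on which this estimate holds for ranks at most $\min(k,l)$.*

**Proof of Lemma 4:** Put
$$X_j=R_jd+U_j+\xi_js,\qquad Y_j=\zeta_jd+V_j+S_js .$$
By (3.1), the directions of these points tend to $d$ and $s$ respectively. After discarding finitely many $j$, we may assume that their coordinates have the same signs as those of $d$ and $s$ respectively.

Let $K$ be the convex cone generated by $e_1,\dots,e_{n-1}$, $d$ and all the $X_j$. The normalised generators form a compact subset of $\mathbb R^n_+$ that spans $H$, so $K$ is closed and proper. Clearly $s\in K^*$, and $Y_j\subset K^*$ by (3.2). We claim that
$$K\cap s^\perp=\mathbb R_+d,\qquad K^*\cap d^\perp=\mathbb R_+s .\tag{3.3}$$
The first equality holds because $\langle s,\cdot\rangle$ is positive on every generator except $d$. For the second, let $\eta+\tau s\in K^*$ with $\eta\in W$. Then $\langle u,\eta\rangle\geqslant-\tau\xi_j$ for $u\in\operatorname{conv}U_j$. Since $(U_j)$ is $1$-wide and $\xi_j\to0$, this forces $\eta=0$ and $\tau\geqslant0$.

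By (3.3), $\operatorname{cl}(K+\mathbb Rd)$ is the half-space $\{\langle s,\cdot\rangle\geqslant0\}$, while $(K+\mathbb Rd)\cap s^\perp=\mathbb Rd$. So $K+\mathbb Rd$ is not closed, and $K$ is not polyhedral.

Say that a cone is *polyhedral at* one of its points if it meets some polytopal neighbourhood of that point in a polytope. Let $y\in K^*\setminus\mathbb R_+s$, so that $\langle d,y\rangle>0$. The normalised generators of $K$ accumulate only at $d$. Hence all but finitely many of the inequalities defining $K^*$ hold throughout a neighbourhood of $y$, and $K^*$ is polyhedral at $y$.

It follows that the unit vectors on the extreme rays of $K^*$ can accumulate only at $s$. These vectors generate $K^*$, so the same argument shows that $K$ is polyhedral at every point outside $\mathbb R_+d$.

Now let $f$ be a copositive plus functional of rank at most $k$ on $K$, and put $A=A_f$.

*Case 1:* $Ad\neq0$. We show that $AK$ is closed, so that the gap is eventually zero by Lemma 3. Let $x_i\in K$ and $Ax_i\to v$. If $(x_i)$ has a bounded subsequence, then $v\in AK$. Otherwise we may assume that $x_i/\|x_i\|$ converges to a point of $K\cap\operatorname{Ker}A$. Since $K$ is polyhedral at that point, the $x_i$ eventually lie in one polyhedral subcone of $K$. Its image is closed, so again $v\in AK$.

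*Case 2:* $Ad=0$. Then $\operatorname{cl}AK=A\{\langle s,\cdot\rangle\geqslant0\}$ is polyhedral, so $f$ has a minimiser $v$ over it. We may assume that $v\notin AK$. Then $\operatorname{cl}AK\neq\operatorname{Ran}A$, which forces $\operatorname{Ker}A\subseteq s^\perp$. Hence $\operatorname{Ran}A=N\oplus\mathbb Rs$, where $N\subseteq W$ and $\dim N\leqslant k$, and the relative boundary point $v$ lies in $N$.

Since $(U_j)$ is $k$-wide, there is a $\lambda>0$ such that, for large $j$, some $x\in\lambda\operatorname{conv}X_j$ satisfies $Ax=v+\lambda\xi_js$. Then $\|x\|\leqslant CR_j$ and $f(x)-f(v)\leqslant C\xi_j$, as required.

The same two cases, with $d$ and $s$ interchanged and $Y_j$ in place of $X_j$, give the estimate on $K^*$.

For the last assertion we glue part of $K^*$ to $K$, in the spirit of Barker and Foran [1]. Put
$$K_-=K^*\cap\{\langle e_n,\cdot\rangle\leqslant0\},\qquad\tilde K=K\cup K_-,\qquad O=\mathbb R^{n-1}_+\times(-\mathbb R_+).$$
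Since $\mathbb R_+^{n-1}\times\{0\}\subseteq K\subseteq\mathbb R^n_+$, we have $K\subseteq K^*$ and $K_-=K^*\cap O$, and also $K_-^*=\operatorname{cl}(K-\mathbb R_+e_n)=K\cup O$. Therefore
$$\tilde K^*=K^*\cap(K\cup O)=\tilde K .$$
So $\tilde K$ is a self-dual closed convex cone, and it contains all the $X_j$ and $Y_j$. It satisfies (3.3), because $s\in\tilde K\subseteq K^*$ and $\langle s,\cdot\rangle>0$ on $O\setminus\{0\}$. In particular it is not polyhedral.

If $Ad\neq0$ and $As\neq0$, the argument of Case 1 shows that $A\tilde K=AK\cup AK_-$ is closed. Otherwise Case 2 applies at $d$ or at $s$. ∎

To produce wide sequences, identify $W$ isometrically with $\mathbb R^m$, where $m=n-2$. For $t>0$ put
$$D(t)=\operatorname{diag}(t,t^2,\dots,t^m),\qquad D'(t)=t^{m+1}D(t)^{-1}.$$
Call an $r$-dimensional subspace *generic* if its projection onto any $r$ coordinates is onto. The orthogonal complement of a generic subspace $E$ is generic, since no non-zero vector of $E$ is supported on $m-r$ coordinates. For $1\leqslant r\leqslant m$, Vandermonde's determinant shows that
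$$E_r=\operatorname{span}\{D(2^p)(1,\dots,1):p=0,\dots,r-1\}$$
is generic of dimension $r$. Note that $E_r+D(2)E_r=E_{r+1}$ for $r<m$.

**Lemma 5.** *Let $U$ consist of a basis of a generic $r$-dimensional subspace $E$ together with its negatives, and let $t_j\to\infty$. Then $(D(t_j)U)$ and $(D'(t_j)U)$ are $r$-wide.*

**Proof of Lemma 5:** Let $N$ have dimension $h\leqslant r$. Choose a basis $w_1,\dots,w_h$ of $N$ in echelon form, so that the last non-zero coordinates equal $1$ and occupy distinct positions $i_1,\dots,i_h$. As $t\to\infty$, the linear maps
$$E\to\mathbb R^h,\qquad a\mapsto\big(t^{-i_p}\langle w_p,D(t)a\rangle\big)_{p=1}^h$$
converge to the surjection $a\mapsto(a_{i_p})_p$. For large $t$, the images of $\operatorname{conv}U$ therefore contain a fixed cube centred at $0$. This remains true when the factors $t^{-i_p}\leqslant1$ are removed, which proves the first assertion. Reversing the order of the coordinates gives the second. ∎

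**Proof of Theorem 2:** Let a non-polyhedral cone satisfy (i) and (ii). If $k+l\geqslant n-1$, then (2.1) with $S=R^\sigma$ shows that $\psi(R)+\psi(R^\sigma)$ is bounded away from zero, so $\inf\psi>0$. If $k+l=n-2$, then Theorem 1(b) gives $\int_1^\infty\psi(R)\,dR/R=\infty$.

For the converse we apply Lemma 4. In every case below, $\sigma=1$ gives $R_j=S_j$ and $\xi_j=\zeta_j$, so the assertion about self-dual cones will follow as well.

*Case* (a). Let $U_j=V_j$ consist of an orthonormal basis of $W$ and its negatives. These sequences are $r$-wide for every $r$. Put
$$R_j=2^j,\qquad S_j=2^{\sigma j},\qquad\xi_j=1/S_j,\qquad\zeta_j=1/R_j .$$
Condition (3.1) is clear, and (3.2) holds because $2^{i-j}+2^{\sigma(j-i)}\geqslant1$. Since gaps are non-increasing, Lemma 4 gives the rates $R^{-\sigma}$ and $R^{-1/\sigma}$. These suffice, as $\inf\psi>0$.

*Case* (b). Here $k+l=m$. Let $U$ and $V$ consist of orthonormal bases of $E_k$ and $E_k^\perp$ respectively, together with their negatives. For $a\in U$ and $b\in V$ we have $\sum a_pb_p=0$ and $\sum|a_pb_p|\leqslant1$. Hence
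$$|\langle D(t)a,D'(\tau)b\rangle|=\Big|\sum_{p=1}^ma_pb_p\big(t^p\tau^{m+1-p}-\tau^{m+1}\big)\Big|\leqslant|t^{m+1}-\tau^{m+1}| .\tag{3.4}$$
The sequence $w_j=\psi(2^{(2+\sigma)j})$ is non-increasing, and $\sum w_j=\infty$. With $\kappa=\min(1,\sigma)\log2$, define $t_j>0$ by
$$t_j^{m+1}=\kappa(w_1+\dots+w_j).$$
Then $t_j\to\infty$ and $t_j=O(j)$. Put
$$U_j=D(t_j)U,\quad V_j=D'(t_j)V,\quad R_j=2^j,\quad S_j=2^{\sigma j},\quad\xi_j=w_j/S_j,\quad\zeta_j=w_j/R_j .$$
Lemma 5 gives the required wideness, and (3.1) is clear. For $u\in U_i$ and $\eta\in V_j$, (3.4) gives
$$|\langle u,\eta\rangle|\leqslant\begin{cases}\kappa(i-j)w_j\leqslant2^{i-j}w_j=R_i\zeta_j&(i\geqslant j),\\ \kappa(j-i)w_i\leqslant2^{\sigma(j-i)}w_i=\xi_iS_j&(i\leqslant j).\end{cases}$$
So Lemma 4 applies. For large $j$, if $R$ lies in $[CR_j,CR_{j+1}]$ or in $[CS_j,CS_{j+1}]$, then $R\leqslant2^{(2+\sigma)j}$ and so $w_j\leqslant\psi(R)$. This gives (i) and (ii).

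*Case* (c). By increasing $k$, we may assume that $k+l=m-1$. Put $\omega(R)=R^{-\sigma-1/\sigma}\psi(R)$, and
$$R_j=S_j=2^j,\qquad\xi_j=\zeta_j=\omega(4^j).$$
Let $U$ and $V$ consist of bases of $E_k$ and of the $l$-dimensional space $E_{k+1}^\perp$ respectively, together with their negatives. For $r\geqslant0$ let
$$U^{(r)}=D\big(2^{\lceil r/2\rceil}\big)U,\qquad V^{(r)}=D'\big(2^{\lfloor r/2\rfloor}\big)V .$$
If $|r-r'|\leqslant1$, then $\lceil r/2\rceil-\lfloor r'/2\rfloor$ is $0$ or $1$. Since $E_k+D(2)E_k=E_{k+1}$, it follows that
$$U^{(r)}\perp V^{(r')}\qquad(|r-r'|\leqslant1).\tag{3.5}$$
Let $\Lambda_r\geqslant1$ bound the norms of all vectors in $U^{(p)}\cup V^{(p)}$ for $p\leqslant r$. Choose integers $1=J_0<J_1<\cdots$ successively so that
$$2^{J_r}\xi_{J_{r-1}}\geqslant r\Lambda_r^2\qquad(r\geqslant1).\tag{3.6}$$
Put $U_j=U^{(r)}$ and $V_j=V^{(r)}$ for $j$ in the $r$th block $J_r\leqslant j<J_{r+1}$. Lemma 5 gives the required wideness, and (3.6) gives (3.1).

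If $i$ and $j$ lie in the same block or in adjacent blocks, then (3.2) follows from (3.5). Otherwise let the larger index lie in block $r$, so that the smaller is below $J_{r-1}$. The right side of (3.2) is then at least $2^{J_r}\xi_{J_{r-1}}\geqslant\Lambda_r^2$, and (3.2) holds again.

Since $C2^{j+1}\leqslant4^j$ for large $j$, Lemma 4 shows that all the gaps in question are $O(\omega(R))$. ∎

**Example.** The cone used in [3] is the self-dual circular cone
$$K=\{(x,y,z):x,z\geqslant0,\ 2xz\geqslant y^2\}.$$
The functional considered there exceeds its infimum by $x^2+x+(y+\frac12)^2$. On $K_R$ with $R\geqslant1$ this is at least $1/(32R)$, as one sees by treating $|y|\geqslant\frac14$ and $|y|<\frac14$ separately.

On the other hand, every copositive plus functional on $K$ has gap $O(1/R)$. Indeed, if $A_fK$ is not closed, then $\operatorname{Ker}A_f$ contains a unit boundary vector $d$ of $K$. After a rotation, $d=(0,0,1)$. With $s=(1,0,0)$, the cone contains $Rd\pm(0,1,0)+s/(2R)$, and the argument of Case 2 of Lemma 4 applies. By the Corollary, no non-polyhedral self-dual cone, in any dimension, has a better rate.

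**Remark.** The dual cone cannot be left out of Theorem 1. Given a positive non-increasing $\omega$ tending to zero, apply Lemma 4 with $U_j$ as in Case (a), $V_j=\{0\}$, $R_j=S_j=2^j$ and $\xi_j=\zeta_j=\omega(4^j)$. The result is a non-polyhedral cone on which every copositive plus functional, of any rank, has gap $O(\omega(R))$.

**Remark.** The device in Case (c) is to keep consecutive directions in a common subspace while separating the scales very rapidly. It parallels Khintchine's construction of singular systems in Diophantine approximation [5].

## 4. An application to complementarity problems

Let $T$ be self-adjoint and positive semidefinite. As in [3], a point $x$ is *feasible* for $GLCP(T,K,q)$ if $x\in K$ and $Tx+q\in K^*$. It is a *solution* if in addition $\langle Tx+q,x\rangle=0$. Define the *residual* of the problem by
$$r(R)=\inf\{\langle Tx+q,x\rangle:x\text{ feasible},\ \|x\|\leqslant R\}.$$

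**Theorem 3.** *Let $k\geqslant1$, and let $\omega$ be a positive function on $[1,\infty)$. The following are equivalent:*

(i) *every convex functional of rank at most $k$ on $K$ has gap $O(\omega(R))$;*

(ii) *every feasible $GLCP(T,K,q)$, with $T$ self-adjoint, positive semidefinite and of rank at most $k$, has residual $O(\omega(R))$.*

*Consequently the criterion* (a)–(c) *of Theorem 2 also governs these residuals. Moreover, a self-dual cone is polyhedral if and only if every such problem of rank at most $n/2$ has residual $o(1/R)$.*

**Lemma 6.** *Let $T$ be self-adjoint, positive semidefinite and of rank at most $k$, and let $f(x)=\langle Tx+2q,x\rangle$. Then $GLCP(T,K,q)$ is feasible if and only if $f$ is bounded below on $K$. In that case $g_f\leqslant2r$, and $r\preceq\delta$ for some $\delta\in\mathcal D_{k+1}(K)$.*

**Proof of Lemma 6:** If $x$ is feasible and $x'\in K$, then convexity gives
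$$f(x')\geqslant f(x)+2\langle Tx+q,x'-x\rangle\geqslant f(x)-2\langle Tx+q,x\rangle .$$
So $f$ is bounded below and $g_f\leqslant2r$.

Conversely, let $f$ be bounded below, and put $A=A_f$. By Lemma 3, $f$ has a minimiser $v$ over $\operatorname{cl}AK$. The vector $s=Tv+q$ lies in $\operatorname{Ran}A$, so the optimality conditions give $s\in K^*$ and $\langle s,v\rangle=0$. Put $\delta(R)=\operatorname{dist}(v,AK_R)$ and $B=T^{1/2}$.

There is a point $c\in(BK)^*$ in the relative interior of $BK$. Otherwise, separation in $\operatorname{span}BK$ would give a non-zero $p\in(BK)^*$ with $\langle p,p\rangle\leqslant0$. By lifting the vertices of a polytope about $c$, we find a bounded subset of $K$ whose image under $B$ is a neighbourhood of $c$ in $\operatorname{span}BK$.

Let $x\in K_R$ satisfy $\|Ax-v\|=\delta(R)$. Since $B=BA$, the vector $Bv-Bx$ lies in $\operatorname{span}BK$ and has norm $O(\delta(R))$. So, with $t=C\delta(R)$ and $C$ large, there is an $x'\in K$ of norm $O(\delta(R))$ with $Bx'=tc+Bv-Bx$. Then
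$$T(x+x')+q=s+tBc\in K^*,$$
so $x+x'$ is feasible. Finally,
$$\langle s+tBc,x+x'\rangle=\langle s,Ax-v\rangle+\langle s,x'\rangle+t\langle c,Bv+tc\rangle=O(\delta(R)).$$
Since $\|x+x'\|\leqslant2R$ for large $R$, we obtain $r\preceq\delta$. ∎

**Proof of Theorem 3:** Lemma 6 shows at once that (ii) implies (i).

Assume (i). Replacing $q$ by $Cq$ changes a gap $g(R)$ into $C^2g(R/C)$. So $g(R/C)=O(\omega(R))$ for every gap $g$ in (i) and every $C>0$. By Lemmas 6 and 1, each residual in (ii) satisfies $r(R)\leqslant CG(R/C)$ for large $R$, where $G$ is a finite sum of such gaps. This gives (ii).

If $K$ is polyhedral, its linear images are closed, so every residual is eventually zero by Lemma 6. If $K$ is self-dual and not polyhedral, the Corollary and Lemma 6 give a feasible problem of rank at most $n/2$ with $\limsup R\,r(R)>0$. ∎

**Remark.** Gowda and Seidman [4] showed that polyhedral cones are the only ones on which every feasible copositive plus problem is solvable. For self-dual cones, Theorem 3 reaches the same conclusion from approximate solvability with residual $o(1/R)$. By the Example, $o(1/R)$ cannot be replaced by $O(1/R)$.
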